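# M-STATIONARITY AND THE UNIQUENESS OF THE LIMITING NORMAL CONE ON CLOSED SUBSETS OF $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-stationarity is the optimality condition that the limiting normal cone yields for mathematical programs with equilibrium constraints. The classical minimality and uniqueness theorems for this cone assume stability under limits, the very property built into its definition. We show that, in finite dimensions, calculus rules can replace this assumption. Consider any local assignment of normals to closed sets that obeys the usual rule for proper $C^1$ parametrizations. If it provides Fritz John multipliers for one particular program in one variable, then it contains the limiting normal cone of every closed set. Moreover, the limiting normal cone is the only local assignment that obeys the parametrization rule, obeys the multiplier rule for Lipschitz constraints with a local error bound, and gives half-spaces their usual normals. Hence M-stationarity is the strongest stationarity condition defined by an assignment of the first kind, and the only one defined by an assignment of the second kind.

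## 1 Introduction

A *mathematical program with equilibrium constraints* (MPEC) is a problem of the form

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{1}
$$

with continuously differentiable data. It is a special case of

$$
\min\ f(z)\quad\text{s.t.}\quad F(z)\in C, \tag{2}
$$

where $C$ is closed. Every notion of a normal vector to $C$ produces a stationarity condition for (2). The limiting normal cone $N$ produces M-stationarity [14].

Flegel and Kanzow [6], following Ye [19], showed that a local minimizer of (1) is M-stationary under an Abadie-type constraint qualification. Their proof rests on a Fritz John theorem, a few calculus rules, and a local error bound. They regard M-stationarity as the strongest of the known substitutes for the Karush-Kuhn-Tucker conditions. This raises the question of whether some other normal cone could have the same calculus and give a sharper condition.

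The classical answers assume *robustness*, meaning that limits of normals at nearby points are again normals. Ioffe [9] proved that the limiting subgradient is minimal among upper semicontinuous subgradients with some natural properties. Related results are due to Mordukhovich and Shao [13] and Voisei [18]. The closest result to ours is Ioffe's uniqueness theorem [10, 11]: the approximate G-subdifferential is the only one that is trustworthy, robust, tight and geometrically compatible on all Banach spaces.

However, $N$ is defined as the robust hull of the proximal normal cone. Assuming robustness therefore excludes the serious competitors from the start. Such competitors exist: Treiman's linear normal cone [16] is smaller than $N$, is not robust, and supports Lagrange multiplier rules [16, 17].

We show that robustness is a consequence of the calculus. We allow any assignment $\mathcal N$ of a set of vectors to each point of each closed set in a Euclidean space, provided that it is local. The values need not be closed, convex, or even cones. The rules below are stated precisely in Section 2.

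* **Minimality** (Theorem 3.6). Suppose that $\mathcal N$ obeys the rule for proper $C^1$ parametrizations and provides Fritz John multipliers for the program
$$
\min\ -z\quad\text{s.t.}\quad (z,z)\in\Sigma,\qquad \Sigma:=\{a\in\mathbb R^2\mid a_1\le0\ \text{ or }\ a_2\le 0\}. \tag{3}
$$
Then $\mathcal N$ contains $N$ at every point of every closed set. No sum rule or intersection rule is assumed. The same holds if all sets and maps are restricted to be semialgebraic.

* **Uniqueness** (Theorem 3.9). Suppose that $\mathcal N$ obeys the parametrization rule, obeys the multiplier rule for Lipschitz constraints with a local error bound, and gives half-spaces their usual normals. Then $\mathcal N=N$.

The set $\Sigma$ is the nonconvex part of a complementarity constraint, which reads $a\ge 0$, $a\in\Sigma$. The reason for minimality is that $\Sigma$ is universal. Every limiting normal of every closed set is the pullback of one fixed normal of $\Sigma$ under a suitable $C^1$ map (Theorem 3.4).

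Our results are finite-dimensional, so they complement the Banach space theorem of [10, 11] and do not contain it. They concern conditions that come from normal cones. They do not rule out stronger necessary conditions of other kinds, such as B-stationarity or the conditions of Harder [7].

Section 2 states the rules and verifies them for $N$. Section 3 proves minimality, then uniqueness, and then returns to (1).

We write $\|\cdot\|$ for the Euclidean norm, $\bar B_\delta(z)$ for the closed ball of radius $\delta$ around $z$, and $t^+:=\max\{0,t\}$. The Jacobian of $F$ is $F'$. We put $\Sigma_i:=\{a\in\mathbb R^2\mid a_i\le0\}$, so that $\Sigma=\Sigma_1\cup\Sigma_2$. A continuous map is *proper* on a closed set $X$ if every bounded set has a bounded preimage in $X$. The image of $X$ is then closed.

## 2 Preliminaries

Let $\Omega\subseteq\mathbb R^n$ be closed. A vector $v$ is a *proximal normal* to $\Omega$ at $x\in\Omega$ if, for some $\mu>0$,

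$$
v^T(z-x)\le\mu\|z-x\|^2\qquad\forall z\in\Omega. \tag{4}
$$

The *limiting normal cone* $N(z^*,\Omega)$ consists of all limits of proximal normals at points $x^k\in\Omega$ with $x^k\to z^*$. The *limiting subgradient* of a locally Lipschitz function is
$$\partial f(z):=\{\xi\mid(\xi,-1)\in N((z,f(z)),\operatorname{epi}f)\}.$$
We need the following standard facts, see [15, Chapters 8 and 10], in particular Example 8.53 and Theorem 10.49 there.

**Proposition 2.1** *Let $f$, $f_1$, $f_2$ and $F$ be locally Lipschitz.*

*(a) The graph of $\partial f$ is closed, and $0\in\partial f(z)$ at every local minimizer $z$.*

*(b) We have $\partial(f_1+f_2)(z)\subseteq\partial f_1(z)+\partial f_2(z)$, with equality if $f_2$ is $C^1$, and $\partial(\lambda f)(z)=\lambda\partial f(z)$ for $\lambda\ge0$.*

*(c) We have $\partial(f\circ F)(z)\subseteq\bigcup\{\partial(\eta^TF)(z)\mid\eta\in\partial f(F(z))\}$.*

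*(d) If $\Omega$ is closed and $z\in\Omega$, then $\partial\operatorname{dist}(\cdot,\Omega)(z)=N(z,\Omega)\cap\bar B_1(0)$.*

We now define the objects with which $N$ will be compared.

**Definition 2.2** *A* normal assignment *$\mathcal N$ attaches a set $\mathcal N(z,\Omega)\subseteq\mathbb R^n$ to every $n\ge1$, every closed $\Omega\subseteq\mathbb R^n$ and every $z\in\Omega$. It is required to be* local*: $\mathcal N(z,\Omega)=\mathcal N(z,\Omega')$ whenever $\Omega$ and $\Omega'$ coincide near $z$. We put $\mathcal N(z,\Omega):=\emptyset$ for $z\notin\Omega$. For locally Lipschitz $f$, we put*
$$\partial_{\mathcal N}f(z):=\{\xi\mid(\xi,-1)\in\mathcal N((z,f(z)),\operatorname{epi}f)\}.$$

*A feasible point $z^*$ of (2), with $f$ and $F$ of class $C^1$, is* $\mathcal N$-stationary *if*
$$0\in\nabla f(z^*)+F'(z^*)^T\mathcal N(F(z^*),C).$$

To write (1) in the form (2), let $F$ collect $g$, $h$ and the pairs $(G_i,H_i)$. Let $C$ be the corresponding product of copies of $(-\infty,0]$, $\{0\}$ and $\{a\in\mathbb R^2\mid a\ge0,\ a_1a_2=0\}$. Then $N$-stationarity is exactly M-stationarity [6, 14]. In particular, the multipliers of a degenerate pair satisfy
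$$(\lambda_i^G>0\wedge\lambda_i^H>0)\ \vee\ \lambda_i^G\lambda_i^H=0.$$

**Definition 2.3** *A normal assignment $\mathcal N$ may satisfy the following rules.*

**(P)** Parametrization rule. *Let $\Omega\subseteq\mathbb R^n$ be closed and $k\ge0$. Let $\Phi:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ be $C^1$ and proper on $\Omega\times\mathbb R^k$. If $w\in\mathcal N(a,\Phi(\Omega\times\mathbb R^k))$, then there is $(z,s)\in\Omega\times\mathbb R^k$ with*
$$
\Phi(z,s)=a,\qquad \nabla_z(w^T\Phi)(z,s)\in\mathcal N(z,\Omega),\qquad\nabla_s(w^T\Phi)(z,s)=0.
$$

**(E)** Error bound rule. *Let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, $C\subseteq\mathbb R^m$ closed, and $z^*\in\mathcal Z:=F^{-1}(C)$. Suppose that, for some $\nu>0$,*
$$\operatorname{dist}(z,\mathcal Z)\le\nu\operatorname{dist}(F(z),C)\quad\text{for all }z\text{ near }z^*.$$
*Then every $w\in\mathcal N(z^*,\mathcal Z)$ lies in $\partial_{\mathcal N}(\lambda^TF)(z^*)$ for some $\lambda\in\mathcal N(F(z^*),C)$.*

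**(H)** Half-space rule. *If $d\neq0$ and $d^Tz^*=c$, then $\mathcal N(z^*,\{z\mid d^Tz\le c\})=\{\lambda d\mid\lambda\ge0\}$.*

**(T)** Test. *The set $\mathcal N(0,\Sigma)$ contains a vector $w\ne0$ with $w_1+w_2\ge0$.*

Rule (P) relates the normals of a set to those of a description of it with auxiliary variables. Rule (E) is the passage from error bounds to multipliers on which [6] relies. These are the image and preimage patterns from which much of variational calculus is derived, see Benko and Mehlitz [2].

Condition (T) says that the minimizer $z^*=0$ of (3) has Fritz John multipliers: a nonzero pair $(r,w)$ with $r\ge0$, $w\in\mathcal N(0,\Sigma)$ and $-r+w_1+w_2=0$.

**Proposition 2.4** *The limiting normal cone is a normal assignment satisfying (P), (E), (H) and (T).*

**Proof.** Locality and (H) are clear. The vector $(1,0)$ is a proximal normal to $\Sigma$ at $(0,b)$ for every $b>0$, which gives (T). Rule (P) is the image rule [15, Theorem 6.43] combined with the product rule [15, Proposition 6.41].

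Rule (E) is also known [8], and we recall the argument. Let $w^k\to w$ be proximal normals to $\mathcal Z$ at $z^k\to z^*$, with constants $\mu_k$. Then $z^k$ minimizes $\varphi_k(z):=-(w^k)^Tz+\mu_k\|z-z^k\|^2$ over $\mathcal Z$. For large $k$, the function $\varphi_k$ has Lipschitz constant $K:=\|w\|+1$ near $z^k$. Comparing $z$ with a projection onto $\mathcal Z$ shows that $z^k$ is a local minimizer of $\varphi_k+K\operatorname{dist}(\cdot,\mathcal Z)$. By the error bound, it is also a local minimizer of $\varphi_k+K\nu\operatorname{dist}(F(\cdot),C)$. Thus
$$w^k\in K\nu\,\partial\operatorname{dist}(F(\cdot),C)(z^k).$$
Now let $k\to\infty$ and apply Proposition 2.1. $\square$

## 3 M-stationarity

We begin with two consequences of the parametrization rule.

**Lemma 3.1** *Let $\mathcal N$ satisfy (P), and let $\Omega,\Omega_0,\Omega_1\subseteq\mathbb R^n$ be closed.*

*(a) If $\Omega+\mathbb Rd=\Omega$, then $w^Td=0$ for all $w\in\mathcal N(z,\Omega)$.*

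*(b) We have $\mathcal N(z,\Omega_0\cup\Omega_1)\subseteq\mathcal N(z,\Omega_0)\cup\mathcal N(z,\Omega_1)$.*

**Proof.** (a) We may assume $d\ne0$. The map $(x,s)\mapsto x+sd$ is proper on $(\Omega\cap d^\perp)\times\mathbb R$, and the image of this set is $\Omega$. The last condition in (P) reads $w^Td=0$.

(b) The set $W:=(\Omega_0\times\{0\})\cup(\Omega_1\times\{1\})$ projects properly onto $\Omega_0\cup\Omega_1$. If $w\in\mathcal N(z,\Omega_0\cup\Omega_1)$, then (P) gives $i\in\{0,1\}$ with $(w,0)\in\mathcal N((z,i),W)$. By locality, we may replace $W$ by $\Omega_i\times\{i\}$. Applying (P) to the map $x\mapsto(x,i)$ on $\Omega_i$ yields $w\in\mathcal N(z,\Omega_i)$. $\square$

The next definition describes how a set can be mapped onto the corner of $\Sigma$.

**Definition 3.2** *Let $\Omega\subseteq\mathbb R^n$ be closed, $z^*\in\Omega$ and $v\in\mathbb R^n$. A* corner map *for $(\Omega,z^*,v)$ is a $C^1$ map $\Phi=(\Phi_1,\Phi_2):\mathbb R^n\times\mathbb R^2\to\mathbb R^2$, proper on $\Omega\times\mathbb R^2$, such that*

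*(i) $\Phi(\Omega\times\mathbb R^2)\cup\Sigma_2$ coincides with $\Sigma$ near the origin;*

*(ii) $(z^*,0)$ is the only zero of $\Phi$ in $\Omega\times\mathbb R^2$;*

*(iii) $\nabla_z\Phi_1(z^*,0)=v$.*

**Lemma 3.3** *Let $\mathcal N$ satisfy (P) and (T). If $(\Omega,z^*,v)$ has a corner map, then $v\in\mathcal N(z^*,\Omega)$.*

**Proof.** Let $w$ be the vector from (T). By Lemma 3.1(b), it lies in $\mathcal N(0,\Sigma_1)$ or in $\mathcal N(0,\Sigma_2)$. By Lemma 3.1(a), one of its components vanishes. Hence $w=(c,0)$ or $w=(0,c)$ with $c>0$.

Every positive diagonal scaling of $\mathbb R^2$ maps $\Sigma$ onto itself, and so does the exchange of the two coordinates. Applying (P) to these maps gives $e:=(1,0)\in\mathcal N(0,\Sigma)$.

Let $\Phi$ be a corner map and $A:=\Phi(\Omega\times\mathbb R^2)$. By (i) and locality, $e\in\mathcal N(0,A\cup\Sigma_2)$. Lemma 3.1(a) shows that $e\notin\mathcal N(0,\Sigma_2)$, so $e\in\mathcal N(0,A)$ by Lemma 3.1(b). Now (P), (ii) and (iii) give $v\in\mathcal N(z^*,\Omega)$. $\square$

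Regular normals can be described as gradients of smooth functions that attain a maximum on the set [15, Theorem 6.11]. The following result is a counterpart for limiting normals.

**Theorem 3.4** *Let $\Omega\subseteq\mathbb R^n$ be closed and $z^*\in\Omega$. Then $v\in N(z^*,\Omega)$ if and only if $(\Omega,z^*,v)$ has a corner map.*

**Proof.** The "if" part is Lemma 3.3 for $\mathcal N=N$. For the converse, we may assume $z^*=0$. For $k\ge1$, choose $x^k\in\Omega$, $v^k\in\mathbb R^n$ and $\mu_k\ge1$ that satisfy (4) and
$$\|x^k\|+\|v^k-v\|\le4^{-k}.$$
Then choose $r_1>r_2>\dots>0$ with $\mu_kr_k\le4^{-k-2}$. The idea is to let the $k$-th proximal normal produce the part of the boundary of $\Sigma$ between $(0,r_{k+1}^2)$ and $(0,r_k^2)$.

*Step 1: gluing.* Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put
$$s_k:=2^{-k},\qquad \chi_k(s):=\chi\big(8(s-s_k)/s_k\big).$$
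The supports of the $\chi_k$ lie in the pairwise disjoint intervals $I_k:=[\tfrac34s_k,\tfrac54s_k]$. Since $r_k\le s_k/8$, we have $\chi_k(s)=1$ whenever $|s-s_k|\le r_k$.

Suppose that $C^1$ functions $u_k(z,s)$ satisfy $u_k=O(4^{-k})$ and $\nabla u_k=O(2^{-k})$, uniformly for bounded $z$ and $s\in I_k$. As $\chi_k'=O(2^k)$, the sum $\sum_k\chi_k(s)u_k(z,s)$ is $O(s^2)$, and its gradient at points with $s\neq0$ is $O(|s|)$, locally uniformly in $z$. Hence the sum is $C^1$, and it vanishes together with its gradient for $s=0$.

*Step 2: the map.* Let
$$
\theta_k(z):=\mu_k\|z-x^k\|^2\chi\big(\|z-x^k\|^2/r_k^2\big),\qquad \psi_k(z,s):=r_k^2-\|z-x^k\|^2-(s-s_k)^2.
$$
Both $\theta_k$ and $\nabla\theta_k$ are $O(\mu_kr_k)=O(4^{-k})$ on all of $\mathbb R^n$. Define

$$
\begin{aligned}
\varphi(z,s)&:=v^Tz+\sum_k\chi_k(s)\big[(v^k)^T(z-x^k)-v^Tz-\theta_k(z)\big],\\
\psi(z,s)&:=-\|z\|^2-s^2+\sum_k\chi_k(s)\big[\psi_k(z,s)+\|z\|^2+s^2\big],\\
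\tau(s)&:=\sum_k\chi_k(s)\,r_{k+1}^2 .
\end{aligned}
$$

The bracket in the second line equals $2z^Tx^k-\|x^k\|^2+2ss_k-s_k^2+r_k^2$. Step 1 therefore applies to all three sums, and the map

$$
\Phi(z,s,\alpha):=\Big(\varphi(z,s)-\big((\tau(s)-\psi(z,s))^+\big)^2-\alpha^2,\ \ \psi(z,s)\Big)
$$

is $C^1$. It satisfies $\Phi(0)=0$ and $\nabla_z\Phi_1(0)=v$, which is (iii).

For $s\in I_k$, we have

$$
\psi(z,s)=(1-\chi_k(s))\,(-\|z\|^2-s^2)+\chi_k(s)\,\psi_k(z,s), \tag{5}
$$

and $\psi(z,s)=-\|z\|^2-s^2$ for all other $s$. Since $x^k$, $s_k$ and $r_k$ are bounded, $\psi(z,s)\to-\infty$ as $\|(z,s)\|\to\infty$. A bound on $\Phi$ thus bounds $(z,s)$, and then also $\alpha$. So $\Phi$ is proper.

*Step 3: the image.* Suppose that $z\in\Omega$, $(z,s)\ne0$ and $\psi(z,s)\ge0$. By (5), we have $\psi_k(z,s)\ge0$ for some $k$. Then $|s-s_k|\le r_k$ and $\|z-x^k\|\le r_k$. Hence $\chi_k(s)=1$, and (4) gives

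$$
\varphi(z,s)=(v^k)^T(z-x^k)-\mu_k\|z-x^k\|^2\le0,\qquad\tau(s)=r_{k+1}^2. \tag{6}
$$

It follows that $\Phi_1\le0$ at every point of $\Omega\times\mathbb R^2$ where $\Phi_2>0$. Thus $\Phi(\Omega\times\mathbb R^2)\subseteq\Sigma$.

If $z\in\Omega$, $(z,s)\neq0$ and $\psi(z,s)=0$, then (6) shows that $\Phi_1\le-r_{k+1}^4<0$. Together with $\Phi(0,0,\alpha)=(-\alpha^2,0)$, this proves (ii).

Finally, let $a_1\le0$ and $0<a_2\le r_1^2$. Choose $k$ with $r_{k+1}^2\le a_2\le r_k^2$. Then
$$
\Phi\Big(x^k,\ s_k+\sqrt{r_k^2-a_2},\ \sqrt{-a_1}\Big)=(a_1,a_2).
$$
This proves (i). $\square$

For semialgebraic sets, the sequence can be replaced by a curve.

**Proposition 3.5** *If $\Omega$ is closed and semialgebraic and $v\in N(z^*,\Omega)$, then $(\Omega,z^*,v)$ has a semialgebraic corner map.*

**Proof.** Let $z^*=0$. For every $\sigma>0$, there are $x\in\Omega$, a vector $w$ and $\mu\ge1$ such that $w$ satisfies (4) at $x$ and $\|x\|+\|w-v\|\le\sigma^2$. These conditions are semialgebraic, so we can select semialgebraic functions $x(\sigma)$, $w(\sigma)$, $\mu(\sigma)$ [5, Chapter 6].

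Near $0$, these functions are given by convergent Puiseux series [3]. Hence they are $C^1$ on some interval $(0,\sigma_0]$, and for some integer $J\ge0$,
$$x',w'=O(\sigma),\qquad\mu=O(\sigma^{-J}),\qquad\mu'=O(\sigma^{-J-1}).$$
Put $x(0):=0$, $w(0):=v$ and $r(\sigma):=\sigma^{J+2}$. With a semialgebraic choice of the function $\chi$ above, let
$$\theta(z,\sigma):=2\mu\|z-x\|^2\chi\big(\|z-x\|^2/r^2\big)\quad(\sigma>0),\qquad\theta(z,0):=0.$$
Uniformly in $z$, we have
$$\theta=O(\mu r^2),\qquad\nabla_z\theta=O(\mu r),\qquad\nabla_\sigma\theta=O\big(|\mu'|r^2+\mu r|r'|+\mu r\|x'\|\big).$$
All three are $O(\sigma^2)$, so $\theta$ is $C^1$ up to $\sigma=0$, with vanishing gradient there.

Substitute $\sigma=\sigma_0s^2/(1+s^2)$, put $\beta(s):=((s^2-1)^+)^2$, and define
$$
\Phi(z,s,\alpha):=\big(w^T(z-x)-\theta-\beta-\alpha^2,\ \ r^2-\|z-x\|^2-\beta\big).
$$
This map is semialgebraic, $C^1$ and proper, and it satisfies (iii).

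Let $z\in\Omega$ and $\Phi_2\ge0$. If $s=0$, then $z=0$ and $\Phi=(-\alpha^2,0)$. If $s\ne0$, then $\|z-x\|\le r$, and therefore
$$\Phi_1\le-\mu\|z-x\|^2-\beta-\alpha^2\le0.$$
In this case $\Phi_1=0$ forces $\Phi_2=r^2>0$. This proves (ii) and the inclusion $\Phi(\Omega\times\mathbb R^2)\subseteq\Sigma$. The choices $z=x(\sigma)$ and $0<s\le1$ give all points $(-\alpha^2,r(\sigma)^2)$ with $0<\sigma\le\sigma_0/2$, which proves (i). $\square$

We can now prove the first main result.

**Theorem 3.6** *Let $\mathcal N$ be a normal assignment satisfying (P) and (T). Then*
$$N(z^*,\Omega)\subseteq\mathcal N(z^*,\Omega)$$
*for every closed $\Omega\subseteq\mathbb R^n$ and every $z^*\in\Omega$. Thus $N$ is the smallest normal assignment satisfying (P) and (T).*

*If $\mathcal N$ is defined only on closed semialgebraic sets, and (T) holds but (P) is assumed only for semialgebraic sets and maps, then the inclusion holds for all closed semialgebraic $\Omega$.*

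**Proof.** The first assertion follows from Theorem 3.4, Lemma 3.3 and Proposition 2.4. For the second, use Proposition 3.5. With semialgebraic data, the proofs of Lemmas 3.1 and 3.3 involve only semialgebraic sets and maps. $\square$

**Remark.** (a) Neither hypothesis can be dropped. The regular normal cone satisfies (P) [15, Theorem 6.43] but not (T). Treiman's linear normal cone [16] satisfies (T) and is in general smaller than $N$, so by the theorem it violates (P).

(b) The sign in (T) only fixes an orientation. If $\mathcal N$ satisfies (P) and $\mathcal N(0,\Sigma)$ contains any nonzero vector, then the theorem applies to $\mathcal N$ or to $-\mathcal N$.

(c) The theorem fails if (P) is required only for $C^2$ maps. Let $\mathcal N_2(z^*,\Omega)$ consist of the limits of vectors $v^k$ that satisfy (4) locally around points $x^k\to z^*$ of $\Omega$, with a constant $\mu$ independent of $k$. Then $\mathcal N_2$ satisfies (T). By Taylor's formula, it also satisfies (P) for $C^2$ maps. For $\Omega=\{z\in\mathbb R^2\mid z_2\le|z_1|^{3/2}\}$, however, the curvature of the boundary tends to infinity at the origin. Hence $\mathcal N_2(0,\Omega)=\{0\}$, whereas $(0,1)\in N(0,\Omega)$.

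We turn to the reverse inclusion. Near a nonstationary point, a Lipschitz function has a descent curve starting from every point. The calculus rules can only use these curves if they depend in a Lipschitz way on a *finite-dimensional* parameter, and the next lemma provides such a family. Its first step is the standard decrease principle, cf. [4]. Its last step borrows the device of sorting scales into residue classes from Assouad's embedding theorem [1].

**Lemma 3.7** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz with constant $L>0$, and let $0\notin\partial f(z^*)$. Then there are $\varepsilon,T>0$, a compact set $Q\subset\mathbb R^{n'}$ for some $n'$, and a Lipschitz map $\gamma:\mathbb R^{n'}\times\mathbb R\to\mathbb R^n$ such that $\gamma(Q\times\{0\})$ is a neighborhood of $z^*$ and*

$$
f(\gamma(q,t))\le f(\gamma(q,0))-2\varepsilon\min\{t^+,T\}\qquad\forall q\in Q,\ t\in\mathbb R. \tag{7}
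$$

**Proof.** *Step 1: finitely many directions.* By Proposition 2.1(a), there are $T>0$ and $\kappa\in(0,L]$ such that all limiting subgradients of $f$ at points of $\bar B_{3T}(z^*)$ have norm greater than $\kappa$.

Let $x\in\bar B_{2T}(z^*)$ and $0<\delta\le T$, and minimize $f+\kappa\|\cdot-x\|$ over $\bar B_\delta(x)$. At an interior minimizer, $f$ would have a subgradient of norm at most $\kappa$. So the minimum is attained on the boundary, and $f(x+\delta d)\le f(x)-\kappa\delta$ for some unit vector $d$.

Fix unit vectors $d^1,\dots,d^m$ such that every unit vector is within $\kappa/(2L)$ of one of them. For all $x$ and $\delta$ as above, we obtain

$$
\min_{1\le i\le m}f(x+\delta d^i)\le f(x)-\kappa\delta/2. \tag{8}
$$

*Step 2: curves.* Put $\rho:=1-\kappa/(4L)$ and $t_j:=T\rho^j$ for $j\ge0$. Let $\mathcal I$ be the set of sequences $\iota=(\iota_0,\iota_1,\dots)$ in $\{1,\dots,m\}$. It is compact in the product topology.

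For $\iota\in\mathcal I$, let $c_\iota:\mathbb R\to\mathbb R^n$ be the Lipschitz curve with $c_\iota(0)=0$ whose velocity is $d^{\iota_j}$ on $(t_{j+1},t_j)$ and zero outside $[0,T]$. If $\iota$ and $\iota'$ first differ at position $j$, then

$$
\|c_\iota(t)-c_{\iota'}(t)\|\le2T\rho^j\qquad\forall t\in\mathbb R. \tag{9}
$$

Call a pair $(x,\iota)\in\bar B_T(z^*)\times\mathcal I$ *admissible* if
$$f(x+c_\iota(t_j))\le f(x)-\kappa t_j/2\qquad\forall j\ge0.$$
By (9), the admissible pairs form a compact set.

We claim that every $x\in\bar B_T(z^*)$ occurs in an admissible pair. Fix $J$ and start from $x^J:=x$. For $j=J-1,\dots,0$, use (8) to choose $\iota_j$ such that
$$x^j:=x^{j+1}+(t_j-t_{j+1})d^{\iota_j}\quad\text{satisfies}\quad f(x^j)\le f(x^{j+1})-\kappa(t_j-t_{j+1})/2.$$
All these points stay in $\bar B_{2T}(z^*)$. Choose the remaining entries of $\iota$ arbitrarily. Then $\|x+c_\iota(t_j)-x^j\|\le t_J$, and hence
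$$
f(x+c_\iota(t_j))\le f(x)-\kappa(t_j-t_J)/2+Lt_J\qquad(j\le J).
$$
Any accumulation point of these sequences as $J\to\infty$ proves the claim.

For an admissible pair and $t\in[t_{j+1},t_j]$, we have

$$
f(x+c_\iota(t))\le f(x)-\kappa t_j/2+L(1-\rho)t_j\le f(x)-\kappa t/4. \tag{10}
$$

*Step 3: a finite-dimensional parameter.* Choose an integer $M$ with $\rho^M\le1/3$. Index the unit vectors $e_{a,i}$ of $\mathbb R^{Mm}$ by $a\in\{0,\dots,M-1\}$ and $i\in\{1,\dots,m\}$. Define the continuous map
$$
\pi:\mathcal I\to\mathbb R^{Mm},\qquad\pi(\iota):=\sum_{j\ge0}\rho^j\,e_{j\bmod M,\ \iota_j}.
$$
If $\iota$ and $\iota'$ first differ at position $j$, then the component $(j\bmod M,\iota_j)$ of $\pi(\iota)-\pi(\iota')$ is at least
$$\rho^j-\sum_{l\ge1}\rho^{j+lM}\ge\rho^j/2.$$
Thus $\pi$ is injective, and (9) gives $\|c_\iota(t)-c_{\iota'}(t)\|\le4T\|\pi(\iota)-\pi(\iota')\|$.

The set $Q:=\{(x,\pi(\iota))\mid(x,\iota)\text{ admissible}\}$ is compact, and
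$$\gamma((x,\pi(\iota)),t):=x+c_\iota(t)$$
is well defined and Lipschitz on $Q\times\mathbb R$. Extend each component of $\gamma$ to a Lipschitz function on the whole space [12]. We have $\gamma(Q\times\{0\})=\bar B_T(z^*)$, and (10) gives (7) with $\varepsilon:=\kappa/8$. $\square$

Note that (H) and locality imply

$$
\partial_{\mathcal N}f(z)=\{\nabla f(z)\}\quad\text{whenever }f\text{ is affine near }z. \tag{11}
$$

These are the only explicit subgradients that the next proof needs.

**Proposition 3.8** *Let $\mathcal N$ satisfy (P), (E) and (H), and let $f:\mathbb R^n\to\mathbb R$ be Lipschitz. Then $\partial_{\mathcal N}f(z^*)\subseteq\partial f(z^*)$ for all $z^*$.*

**Proof.** Suppose that $\xi\in\partial_{\mathcal N}f(z^*)\setminus\partial f(z^*)$. Put $\tilde f(z):=f(z)-\xi^Tz$, and let $L>0$ be a Lipschitz constant of $\tilde f$. Then $0\notin\partial\tilde f(z^*)$. Take $\varepsilon$, $T$, $Q$ and $\gamma$ from Lemma 3.7, applied to $\tilde f$.

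The function $\omega(t):=-\varepsilon t+2\varepsilon(t-T)^+$ tends to $+\infty$ as $|t|\to\infty$. It satisfies $\omega(0)=0$ and $\omega(t)>-2\varepsilon\min\{t^+,T\}$ for $t\ne0$. Consider the closed set
$$
W:=\big\{(q,t,z,y)\ \big|\ q\in Q,\ \ y\ge\tilde f(\gamma(q,0))+\omega(t)+L\|z-\gamma(q,t)\|\big\}.
$$
By (7), every point of $W$ satisfies

$$
y\ge\tilde f(\gamma(q,t))+L\|z-\gamma(q,t)\|\ge\tilde f(z), \tag{12}
$$

and the first inequality is strict unless $t=0$.

*Step 1: applying (P).* The linear map $\Phi(q,t,z,y):=(z,\,y+\xi^Tz)$ is proper on $W$, because $Q$ is compact and $\omega$ is coercive. By (12), $\Phi(W)\subseteq\operatorname{epi}f$. Taking $t=0$ shows that $\Phi(W)$ contains every point of $\operatorname{epi}f$ whose first component lies in $\gamma(Q\times\{0\})$.

By locality, $(\xi,-1)\in\mathcal N((z^*,f(z^*)),\Phi(W))$. Rule (P) now yields a point $u=(q^*,t^*,z^*,\tilde f(z^*))\in W$ with
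$$
(0,0,0,-1)\in\mathcal N(u,W).
$$
Equality holds in (12) at $u$, so $t^*=0$.

*Step 2: applying (E).* We have $W=F^{-1}(C)$, where
$$
\begin{aligned}
F(q,t,z,y)&:=\big(q,\ z-\gamma(q,t),\ y-\omega(t)\big),\\
C&:=\{(q,x,\eta)\mid q\in Q,\ \eta\ge\tilde f(\gamma(q,0))+L\|x\|\}.
\end{aligned}
$$
The map $(q,t,z,y)\mapsto(t,F(q,t,z,y))$ is a bijection that takes $W$ onto $\mathbb R\times C$. Its inverse
$$(t,q,x,\eta)\mapsto(q,\,t,\,x+\gamma(q,t),\,\eta+\omega(t))$$
is Lipschitz. Hence the error bound in (E) holds. We obtain multipliers $\lambda^q$, $\lambda^z$, $\lambda^y$ such that

$$
(0,0,0,-1)\in\partial_{\mathcal N}\ell(u),\qquad \ell(q,t,z,y):=(\lambda^q)^Tq+(\lambda^z)^T(z-\gamma(q,t))+\lambda^y(y-\omega(t)). \tag{13}
$$

*Step 3: the contradiction.* For all $d\in\mathbb R^n$ and $b\in\mathbb R$, the epigraph of $\ell$ is invariant under translation along $(0,0,d,b,(\lambda^z)^Td+\lambda^yb)$. By (13) and Lemma 3.1(a),
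$$-b-(\lambda^z)^Td-\lambda^yb=0\qquad\forall d,\ b.$$
Therefore $\lambda^z=0$ and $\lambda^y=-1$.

The term containing $\gamma$ has now disappeared. Near $u$, the function $\ell$ equals $(\lambda^q)^Tq-y-\varepsilon t$. By (11), the only element of $\partial_{\mathcal N}\ell(u)$ has $t$-component $-\varepsilon\ne0$. This contradicts (13). $\square$

We now combine the two inclusions to obtain the second main result.

**Theorem 3.9** *A normal assignment $\mathcal N$ satisfies (P), (E) and (H) if and only if*
$$
\mathcal N(z^*,\Omega)=N(z^*,\Omega)
$$
*for every $n$, every closed $\Omega\subseteq\mathbb R^n$ and every $z^*\in\Omega$.*

**Proof.** The "if" part is Proposition 2.4. Conversely, let $\mathcal N$ satisfy the three rules.

The feasible set of (3) is $(-\infty,0]$, and
$$\operatorname{dist}(z,(-\infty,0])=z^+=\operatorname{dist}((z,z),\Sigma).$$
By (H), we have $1\in\mathcal N(0,(-\infty,0])$. Rule (E) and (11) then give $w\in\mathcal N(0,\Sigma)$ with $w_1+w_2=1$. So (T) holds, and Theorem 3.6 shows that $N(z^*,\Omega)\subseteq\mathcal N(z^*,\Omega)$.

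For the other inclusion, we pass to the distance function, as in the notion of geometric compatibility in [10]. Write $\Omega=F^{-1}((-\infty,0])$ with $F:=\operatorname{dist}(\cdot,\Omega)$. The error bound holds with $\nu=1$. Using (E) and (H), then Proposition 3.8, and then Proposition 2.1, we get
$$
\mathcal N(z^*,\Omega)\subseteq\bigcup_{\lambda\ge0}\partial_{\mathcal N}(\lambda F)(z^*)\subseteq\bigcup_{\lambda\ge0}\partial(\lambda F)(z^*)\subseteq N(z^*,\Omega).\qquad\square
$$

In particular, (P), (E) and (H) force the values of $\mathcal N$ to be closed cones and force $\mathcal N$ to be robust. For MPECs, the two theorems take the following form.

**Corollary 3.10** *Let $\mathcal N$ be a normal assignment satisfying (P).*

*(a) If the minimizer of (3) is $\mathcal N$-stationary, then every M-stationary point of every MPEC (1) is $\mathcal N$-stationary.*

*(b) If $\mathcal N$ satisfies (E) and (H), then a feasible point of (1) is $\mathcal N$-stationary if and only if it is M-stationary.*

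*Both statements hold for every program (2) with $C^1$ data and closed $C$, with M-stationarity read as $N$-stationarity.*

**Proof.** The hypothesis of (a) provides $w\in\mathcal N(0,\Sigma)$ with $w_1+w_2=1$. This implies (T), so Theorem 3.6 applies. Part (b) follows from Theorem 3.9. $\square$

The program (3) has affine data, and its constraint set is a union of two half-planes. Any theory that provides multipliers for affine programs over unions of polyhedra must therefore cover it. Subject to (P), that single program already prevents a normal assignment from improving on M-stationarity. This applies also when $C$ is not polyhedral, for instance to second-order cone and semidefinite complementarity constraints.

## 4 Conclusion

In finite dimensions, the limiting normal cone is the smallest local normal assignment that obeys the rule for proper $C^1$ parametrizations and provides Fritz John multipliers for the program (3). It is the only one that obeys the parametrization rule, the error bound rule for Lipschitz constraints, and the half-space rule. Neither characterization assumes stability under limits. A necessary condition that is stronger than M-stationarity cannot come from a normal assignment with either set of properties.

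Two questions remain open. We do not know whether uniqueness persists when (E) is required only for smooth constraint maps. We also do not know whether uniqueness, like minimality, holds within the class of semialgebraic sets.
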